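# KCut: Krasovskii-Constrained Policy Design Is Globally Solvable with One Input and Undecidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned policy can be certified stable by requiring its closed-loop Jacobian to satisfy Krasovskii's matrix inequality. When the input enters nonlinearly, this constraint is nonconvex, and the guarantees of Krasovskii-constrained reinforcement learning assume that the solver converges. We determine when a solver can succeed. With one input, a graph search finds a stabilizing policy whenever the constraint is feasible with a margin, and a minimum cut globally minimizes any Lipschitz actor loss under the constraint. For an unknown $C^2$ system with $n$ states, unknown metric and margin $m$, this takes $\tilde O(m^{-(n+5)})$ simulator samples, which is optimal, and polynomial time for fixed $n$. With two inputs, the problem is NP-hard on a square and undecidable on the plane, even for Fourier-feature models. In dimension four it remains undecidable when a control contraction metric is supplied. Searching over state-dependent metrics is NP-hard already with one input.

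## 1 Introduction

Minimizing a discounted cost does not make a closed loop stable, so learning methods for safety-critical control add a stability constraint. Lale et al. [1] proposed Krasovskii-Constrained RL (KCRL), which requires the closed-loop Jacobian $G$ to satisfy $G^\top MG-M\prec-\epsilon I$ at every state. The appeal of this constraint is that no Lyapunov function has to be learned.

The guarantees of KCRL are conditional. They assume that a feasible policy exists, that $M$ is supplied, and that a primal-dual iteration converges [1, Assumption 2, Algorithm 1, Theorem 3]. Convergence is a serious issue, because the feasible set can be disconnected. For $x_{t+1}=2x_t\cos(2\pi u_t)$, the constant policies $1/4$ and $3/4$ are feasible, but no policy with $g(0)=1/2$ is. This raises a basic question: can any algorithm find a Krasovskii policy whenever one exists?

**Contributions.** We show that the answer depends on the number of inputs.

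| Inputs | Metric | Result, with the state dimension fixed |
|---|---|---|
| 1 | prescribed, or constant and unknown | polynomial time (Theorems 1, 2) |
| 1 | state-dependent and unknown | NP-hard (Theorem 3) |
| 2 | constant, even $M=I$ | NP-hard on a square (Theorem 3), undecidable on $\mathbb R^2$ (Theorem 4) |

Our algorithm, KCut, searches over all $C^1$ policies of bounded gain. It needs no affine structure and no initial policy, and its sample complexity is minimax optimal up to a logarithm. On the negative side, we obtain a two-input Fourier-feature model that has Krasovskii policies, none of which is computable.

## 2 Related Work

*Contraction-based policy learning.* Krasovskii's inequality is the constant-metric case of contraction [2]. Many methods train models or policies under such inequalities, for example [1, 3, 4, 5]. They can certify the outcome of training, but we know of no guarantee that a feasible policy is found for non-affine dynamics. The sample complexity of Lyapunov-based control is studied in [6].

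*Control contraction metrics.* Manchester and Slotine [7] obtain a convex problem by replacing the policy's Jacobian with a free gain. That gain need not be the Jacobian of any policy. Theorem 4 shows that whether a policy exists remains undecidable when such a gain is given.

*Lifting scalar problems.* The idea behind KCut comes from other fields. Scalar variational problems that are convex in the gradient can be convexified by passing to the epigraph of the unknown. See Ishikawa [8], Pock et al. [9], and Korda and Rios-Zertuche [10], which are the closest predecessors of Theorem 1. Related principles are max-closed constraints [11] and Lyapunov functions for cone fields [12]. We apply the idea to feedback design, and prove a quantitative discretization that returns a smooth policy meeting a hard constraint at every state.

*Complexity of stabilization.* Known results include undecidability for hybrid systems and NP-hardness in growing dimension [13], recently for static output feedback [14, 15]. Our instances are smooth and have two or four states. They exploit the obstruction to continuous feedback noted by Sontag and Sussmann [16], combined with classical tiling theorems [17, 18].

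## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $M\succ0$, let $\|A\|_M=\|M^{1/2}AM^{-1/2}\|$.

### 3.1 Control Problem

Consider $x_{t+1}=F(x_t,u_t)$ with inputs in $[0,1]^p$ and states in $X$, where $X=[0,1]^n$ or $X=\mathbb R^n$. A *policy* is a $C^1$ map $g:X\to[0,1]^p$, and its *gain* is $\sup\|Dg\|$. The closed loop and its Jacobian are
$$f_g(x)=F(x,g(x)),\qquad G_g=Df_g=F_x+F_u\,Dg .$$

An actor-critic update seeks to minimize an *actor loss*
$$\mathcal L(g)=\frac1N\sum_{i=1}^N Q_i(g(\xi_i)),$$
where $\xi_i\in X$ are stored states and $Q_i$ is the critic at $\xi_i$. We only assume that each $Q_i$ is $L_Q$-Lipschitz.

### 3.2 Stability

**Definition 1.** A policy is *Krasovskii* if $\sup_x\|G_g(x)\|_M<1$ for some $M\succ0$. On the cube, it has *margin* $m\in(0,\frac12]$ for $M$ if $\|G_g(x)\|_M\le1-m$ and $f_g(x)\in[m,1-m]^n$ for all $x$.

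The first condition is the constraint of [1]. With margin $m$, the map $f_g$ is a contraction of $X$ into itself. If $I\preceq M\preceq\kappa^2I$, Banach's theorem gives a unique equilibrium $x^*$ with
$$|x_t-x^*|\le\kappa(1-m)^t|x_0-x^*|.$$

### 3.3 Certificates

Let $p=1$. Fix a gain bound $L\ge0$ and put $B=L+1$.

**Definition 2.** A *certificate* is a function $H:X\times[0,1]\times\mathbb R^n\to\mathbb R$ such that:

1. $H(x,u,k)$ is convex in $k$, and $H(x,u,k)\ge|k|-L$.
2. On $\{|k|\le B\}$, $H$ is $\Lambda$-Lipschitz for the distance $|\Delta x|+|\Delta u|+|\Delta k|$, where $\Lambda\ge1$.

A policy is *$\theta$-feasible* if $H(x,g(x),\nabla g(x))\le\theta$ for all $x$.

No convexity in $x$ or $u$ is required. Having gain at most $L$ and margin $m$ is the same as being $0$-feasible for
$$H_{M,m}=\max\Big\{\|F_x+F_uk^\top\|_M-1+m,\ \ |k|-L,\ \ \max_i|F_i-\tfrac12|-\tfrac12+m\Big\}.\tag{1}$$
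On $\mathbb R^n$ the last term is dropped.

A prescribed metric $M(x)$ that is Lipschitz and bounded above and below is covered by using $\|M(F)^{1/2}(F_x+F_uk^\top)M(x)^{-1/2}\|$ in the first term. Any Lipschitz constraint on $(x,u)$ can be added to the maximum.

## 4 KCut Framework

KCut estimates the dynamics and then designs the policy by cutting a graph. It takes a margin $m$, a gain bound $L$, a conditioning bound $\kappa$, a smoothness bound $\Gamma$ and a failure probability $\beta$.

**Algorithm 1 (KCut).**

1. Set $\varepsilon=m/24$ and $\Lambda=\kappa\Gamma(L+2)$.
2. *Model learning.* Estimate $F$ and $DF$ uniformly to accuracy $\varepsilon/(\kappa(L+2))$.
3. *Stable policy design.* For each $T$ in an $m/(4\Lambda)$-net of $\{I\preceq T\preceq\kappa I\}$, build the graph (3) from the plug-in estimate of $H_{T^2,m/2}$.
4. If one of these graphs has a cut, return the policy (4). Otherwise report infeasibility.

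### 4.1 Model Learning

Place a grid of mesh $\zeta$ on $[0,1]^{n+1}$. At each grid point, average $O_n(\zeta^{-4}\log\frac1{\zeta\beta})$ noisy evaluations of $F$. On each cell, estimate $F$ by the average at the lowest corner, and $DF$ by forward differences from that corner. The design step does not need these estimates to be continuous.

### 4.2 Stable Policy Design

Let $H$ be a certificate and let $0<\varepsilon\le1/6$. Suppose we can evaluate a function $\hat H$ with $|\hat H-H|\le\varepsilon$ for $|k|\le B$. Set
$$r=\frac{\varepsilon}{4\Lambda B},\qquad a=\frac r{6\sqrt n},\qquad \delta=\frac1{\lceil 2n/(ar)\rceil},\qquad\gamma=\frac{\varepsilon}{\Lambda\sqrt n}.\tag{2}$$

The nodes of the graph are the pairs $(x,u)$ with $x\in X\cap\delta\mathbb Z^n$ and $u\in\{-\delta,0,\delta,\dots,1\}$. Nodes with $u=1$ form the *top*, and nodes with $u=-\delta$ form the *bottom*. For $u\ge0$, define
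$$K(x,u)=\{k\in\gamma\mathbb Z^n:\ |k|\le B,\ \hat H(x,u,k)\le3\varepsilon\},$$
$$s(x,u;d)=\max\big(\{-Br\}\cup\{k\cdot d:\ k\in K(x,u)\}\big).$$
The directed edges are
$$(x,u)\to(y,v)\quad\text{whenever}\quad u\ge0,\quad|y-x|\le r,\quad v\ge u+s(x,u;y-x).\tag{3}$$
A node stands for the statement "$g(x)\le u$", and an edge is an implication between two such statements.

A *cut* is a set of nodes that contains the top, avoids the bottom, and has no outgoing edge. Since $s(x,u;0)\le0$, every cut has the form $\{(x,u):u\ge h(x)\}$ for a *height function* $h$ with values in $\{0,\delta,\dots,1\}$.

We obtain a policy by smoothing $h$. Let $[z]$ be a grid point nearest to $z$, and put $\bar h(z)=h([z])$. Fix a smooth unimodal probability density $\varphi_1\le1$ with compact support in $(-1,1)$. Put $\varphi(w)=a^{-n}\prod_i\varphi_1(w_i/a)$, so that $\int|\partial_i\varphi|\le2/a$. The policy is
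$$\hat g(x)=(\bar h*\varphi)(\tau(x)),\tag{4}$$
where $\tau(x)=(1-2a)x+a\mathbf 1$ on the cube and $\tau(x)=x$ on $\mathbb R^n$. It is smooth and takes values in $[0,1]$.

## 5 Main Results: Guarantees and Limits of Policy Design

The following assumptions concern the unknown system and are used only in Theorem 2. There $X=[0,1]^n$ and $p=1$.

**Assumption 1 (Simulator).** A query at $(x,u)$ returns $F(x,u)$ plus independent standard Gaussian noise.

**Assumption 2 (Feasibility).** Some policy of gain at most $L$ has margin $m$ for some unknown $M$ with $I\preceq M\preceq\kappa^2I$.

**Assumption 3 (Regularity).** $\|DF\|\le\Gamma$ and $DF$ is $\Gamma$-Lipschitz, where $\Gamma\ge1$.

### 5.1 One Input

We first show that cuts and feasible policies correspond to each other.

**Proposition 1 (Policies Give Cuts).** *If $g$ is $0$-feasible, then $\{(x,u):u\ge g(x)\}$ is a cut.*

*Proof.* The set contains the top and avoids the bottom. Take an edge $(x,u)\to(y,v)$ with $g(x)\le u$. We must show that $g(y)\le v$. Note that $|\nabla g|\le L$.

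If $g(x)<u-2Br$, then $g(y)<u-Br\le v$.

Otherwise, the mean value theorem gives $z\in[x,y]$ with $g(y)-g(x)=\nabla g(z)\cdot(y-x)$. We have $|z-x|\le r$ and $|g(z)-u|\le3Br$, so
$$H(x,u,\nabla g(z))\le4\Lambda Br=\varepsilon .$$
Consider a cell of $\gamma\mathbb Z^n$ containing $\nabla g(z)$. Each of its vertices $k$ lies within $\varepsilon/\Lambda$ of $\nabla g(z)$. Hence $|k|\le B$ and $\hat H(x,u,k)\le3\varepsilon$. So $\nabla g(z)$ lies in the convex hull of $K(x,u)$, and
$$g(y)\le u+s(x,u;y-x)\le v.\qquad\square$$

**Proposition 2 (Cuts Give Policies).** *For every cut, the policy (4) is $6\varepsilon$-feasible, and $|\hat g(x)-h([x])|\le2Br$ on $X$.*

*Proof.* The set $K(x,h(x))$ is nonempty at each grid point $x$. Otherwise $s=-Br\le-\delta$, and an edge would lead from $(x,h(x))$ to $(x,h(x)-\delta)$.

Let $x,y$ be grid points with $|y-x|\le r$. The node $(y,h(y)-\delta)$ is outside the cut, so no edge reaches it from $(x,h(x))$. Since $k\cdot(y-x)\ge-Br$ for $|k|\le B$, this gives
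$$h(y)-h(x)\le\max_{k\in K(x,h(x))}k\cdot(y-x)+\delta.\tag{5}$$

Fix $x_0\in X$. The box $W=\tau(x_0)+[-a,a]^n$ lies in $X$ and contains $x_0$. Let $\mathcal N=\{[z]:z\in W\}$. By (2), the set $\mathcal N\cup\{x_0\}$ has diameter at most $r$. By (5), $h$ varies by at most $Br+\delta\le2Br$ on $\mathcal N$. Since $\hat g(x_0)$ is an average of these values,
$$|h(x)-\hat g(x_0)|\le2Br\qquad(x\in\mathcal N).$$
This proves the second claim.

Let $\mathcal C$ be the convex hull of $\bigcup_{x\in\mathcal N}K(x,h(x))$. Each $k\in K(x,h(x))$ satisfies $H(x,h(x),k)\le4\varepsilon$. The Lipschitz bound and convexity in $k$ therefore give
$$H(x_0,\hat g(x_0),k)\le4\varepsilon+3\Lambda Br\le5\varepsilon\qquad(k\in\mathcal C).\tag{6}$$

It remains to show that $\nabla\hat g(x_0)$ is close to $\mathcal C$. Define
$$\psi(z)=\min_{x\in\mathcal N}\ \max_{k\in\mathcal C}\ \big(h(x)+k\cdot(z-x)\big).$$
This function is piecewise affine and $B$-Lipschitz, and its gradient lies in $\mathcal C$ almost everywhere. Hence $k_0=\nabla(\psi*\varphi)(\tau(x_0))$ belongs to $\mathcal C$.

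By (5), $h-\delta\le\psi\le h$ on $\mathcal N$. Thus $|\bar h-\psi|\le2B\sqrt n\,\delta$ on $W$, and
$$|\nabla(\bar h*\varphi)(\tau(x_0))-k_0|\le\frac{2\sqrt n}{a}\cdot2B\sqrt n\,\delta\le2Br .$$
The factor $1-2a$ in $\tau$ adds an error of at most $2aB\le Br$. Hence $|\nabla\hat g(x_0)-k_0|\le3Br\le\varepsilon/\Lambda$.

By (6), $|k_0|\le L+5\varepsilon$, so $|\nabla\hat g(x_0)|\le B$. The Lipschitz bound and (6) now give $H(x_0,\hat g(x_0),\nabla\hat g(x_0))\le6\varepsilon$. $\square$

**Theorem 1 (Global Policy Design).** *Let $p=1$ and let $H$ be a certificate.*

1. *If the graph has a path from top to bottom, then no $0$-feasible policy exists. Otherwise the nodes reachable from the top form a cut, and (4) is a smooth $6\varepsilon$-feasible policy.*
2. *On the cube, if a cut exists, one minimum-cut computation gives a $6\varepsilon$-feasible policy $\hat g$ with*
$$\mathcal L(\hat g)\le\inf\{\mathcal L(g):g\text{ is }0\text{-feasible}\}+L_Q\,\varepsilon .$$
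3. *On the cube, for fixed $n$, these computations take a number of operations polynomial in $\Lambda B/\varepsilon$ and $N$. If $X=\mathbb R^n$ and $\hat H$ has an integer period in each state coordinate, part 1 is a finite computation and its policy is periodic.*

*Proof.* A path from top to bottom rules out every cut. If there is no such path, the reachable set is a cut. Part 1 thus follows from Propositions 1 and 2.

For part 2, consider $\mathcal L'(h)=\frac1N\sum_iQ_i(h([\xi_i]))$. For a cut $S$ with height $h$, telescoping gives
$$Q_i(h(x))=Q_i(1)+\sum_{u<1:\ (x,u)\in S}\big(Q_i(u)-Q_i(u+\delta)\big).$$
So $\mathcal L'$ is a constant plus a sum of node weights over $S$. Minimizing such a sum over sets with no outgoing edge reduces to one minimum $s$–$t$ cut [19]. Edges of infinite capacity force the top in and the bottom out.

The cut of a $0$-feasible policy $g$ satisfies $|h([\xi])-g(\xi)|\le2B\sqrt n\,\delta\le\varepsilon/2$. Smoothing the optimal cut changes each of its values by at most $2Br\le\varepsilon/2$. Adding the two errors proves part 2.

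On the cube there are $O_n((\Lambda B/\varepsilon)^{2n+2})$ nodes, each with $O_n((\Lambda B/\varepsilon)^n)$ gains to test. In the periodic case, paths in the finite quotient graph lift to the full graph, so the reachable set is periodic and can be computed in the quotient. $\square$

**Remark 1 (An exact criterion).** On the cube, a policy with $H(x,g,\nabla g)<0$ everywhere exists if and only if, for some $\varepsilon$, the graph of $H+7\varepsilon$ has no path from top to bottom. Necessity follows from compactness and Proposition 1. Sufficiency follows from Proposition 2.

We now combine the design step with model learning.

**Theorem 2 (Optimal Finite-Sample Stabilization).** *Fix $n,L,\kappa,\Gamma$.*

1. *Under Assumptions 1–3, with probability at least $1-\beta$, KCut returns a policy of gain at most $L+1$ and a metric for which it has margin $m/4$ on the true system. It makes $O(m^{-(n+5)}\log\frac1{m\beta})$ queries and takes time polynomial in $1/m$ and $\log(1/\beta)$.*
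2. *Suppose $\Gamma$ exceeds a constant depending only on $n$. Any method that returns a Krasovskii policy of gain at most $L+1$, with probability at least $2/3$ on every such system, needs $\Omega(m^{-(n+5)})$ queries. This holds even if $M=I$ is known.*

*Proof of part 1.* By Assumption 3, (1) is a certificate with $\Lambda=\kappa\Gamma(L+2)$ whenever $I\preceq M\preceq\kappa^2I$.

By Gaussian tails and a union bound, with probability at least $1-\beta$ every average in Section 4.1 has error at most $\zeta^2$. The estimates of $F$ and $DF$ then have uniform error $O_n(\Gamma\zeta)$. Taking $\zeta$ to be a small multiple of $m$ gives the accuracy required by Algorithm 1, and hence $|\hat H-H|\le\varepsilon$. The number of queries is $O(\zeta^{-(n+1)}\zeta^{-4}\log\frac1{\zeta\beta})$.

Let $g$ and $M$ be as in Assumption 2. The net contains $T$ with $\|T-M^{1/2}\|\le m/(4\Lambda)$, and
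$$\big|\,\|G_g\|_{T^2}-\|G_g\|_M\big|\le2\kappa\,\|G_g\|\,\|T-M^{1/2}\|\le m/2 .$$
So $g$ is $0$-feasible for $H_{T^2,m/2}$, and that graph has a cut. By Proposition 2, a cut in any of the graphs yields margin $m/2-6\varepsilon=m/4$ and gain at most $L+6\varepsilon$. The net has $O(m^{-n(n+1)/2})$ elements, so the running time is polynomial. $\square$

Part 2 is proved in Appendix A.

**Remark 2 (Further affine inputs).** Suppose $x_{t+1}=F(x_t,u_t)+Ev_t$, with $u$ scalar, $E$ constant and $v$ unconstrained. Let $\Pi$ be the $M$-orthogonal projection whose kernel is the range of $E$. Projection does not increase $\|\cdot\|_M$, and $v$ can be chosen to make the closed loop equal to $\Pi F(x,g(x))$. The Jacobian constraint therefore reduces to that of the single-input system $\Pi F$.

### 5.2 Beyond One Input

In the next theorem, $F$ is smooth and given by a polynomial-time evaluator, and the bounds $\Gamma,L,\kappa$ are written in unary. Grids of the size used by KCut then have polynomial size, so the hardness does not come from gridding.

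**Theorem 3 (Hardness on a Square).** *Let $X=[0,1]^2$. In each setting below, it is NP-hard to distinguish (Y) from (N).*

1. *Two inputs.*
   - *(Y) A smooth policy of gain at most $L$ gives $f_g\equiv(\frac12,\frac12)$.*
   - *(N) Every continuous feedback leaves at least two equilibria.*
2. *One input and a free metric.*
   - *(Y) A smooth policy of gain at most $L$ satisfies $f_g(X)\subset[\frac14,\frac34]^2$ and $G_g^\top M(f_g(x))G_g\preceq\frac14M(x)$, for a smooth metric with $I\preceq M(x)\preceq\kappa^2I$.*
   - *(N) Every continuous feedback has a trajectory that leaves $X$ or fails to converge.*

KCRL imposes its constraint on all of $\mathbb R^n$, for a model built from Fourier features. Call $F$ a *Fourier model* if it is a finite sum of terms
$$a\cos(2\pi\omega\cdot(x,u))+b\sin(2\pi\omega\cdot(x,u))$$
with rational vectors $a,b,\omega$.

We use two facts about finite sets of Wang tiles. Whether such a set tiles the plane is undecidable [17]. Some such set tiles the plane but admits no computable tiling [18].

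**Theorem 4 (Undecidability).** *Fix rationals $0<\eta<1<C$. There is an absolute constant $L_0$ such that, from any Wang tile set, one can compute two-input Fourier models $F^{(2)}$ on $\mathbb R^2$ and $F^{(4)}$ on $\mathbb R^4$ with the following properties.*

1. *If the set tiles the plane, each model has a smooth policy of gain at most $L_0$ with $\|G_g\|\le\eta$ everywhere.*
2. *Otherwise, let $g$ be any $C^1$ feedback, with no bound on its values or gain. For $F^{(2)}$, some $G_g(x)$ has an eigenvalue of modulus at least $C$. For $F^{(4)}$, some $G_g(x)$ has norm greater than $C$.*
3. *In both cases, $F^{(4)}$ has a smooth gain $K(x)$ with $\|K\|\le1$ and $\|F_x+F_uK\|\le\eta$ on all of $\mathbb R^4\times\mathbb R^2$.*

*Consequently, whether a planar two-input Fourier model has a Krasovskii policy is undecidable. Moreover, some such model has Krasovskii policies, but no computable one.*

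The proofs of Theorems 3 and 4 are in Appendix B.

For $F^{(2)}$, part 2 excludes every constant metric. For $F^{(4)}$, it excludes every metric with $I\preceq M(x)\preceq C^2I$, although part 3 says that $M=I$ is a control contraction metric. With one input, Theorem 1 decides between the conclusions of parts 1 and 2.

## 6 Conclusions and Future Work

With one input, Krasovskii-constrained policy design needs no convergence assumption. Feasibility is a reachability problem, the constrained actor update is a minimum cut, and the optimal sample complexity is attained in polynomial time. A second nonlinear input, or a search over state-dependent metrics, rules out such an algorithm unless P = NP.

The positive results have three limitations. The cost is exponential in the state dimension, which Theorem 2 shows to be unavoidable under Assumption 3. The data come from a simulator, whereas [1] uses a trajectory. Global optimality is proved for the actor loss with a fixed critic, and not for the full discounted cost. A natural next question is which multi-input structures, beyond Remark 2, remain tractable.

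## Appendix A: Proof of the Sample Lower Bound

We divide the input range into layers and hide a small defect in all layers but one. The learner has to find the remaining layer.

**Construction.** Let $m$ be small and put $J=\lfloor1/(10(L+1)m)\rfloor$. The *layers* are $I_i=(\frac{i-1}J,\frac iJ)$ for $1\le i\le J$. The *sites* are the centers of $P=\lfloor1/(4m)\rfloor^n$ disjoint open cubes of side $4m$ in $X$.

Fix two smooth $[0,1]$-valued functions. The function $\psi$ is $1$-periodic, equals $1$ within $1/10$ of the integers, and vanishes at $1/2$. The function $\chi$ equals $1$ on $[-1,1]^n$ and is supported in $(-2,2)^n$.

Each layer is either *clean* or marked with a site $z_i$. Define
$$A(x,u)=\psi(Ju)+(1-\psi(Ju))\sum_{i\text{ marked}}\mathbf 1[u\in I_i]\ \chi\Big(\frac{x-z_i}m\Big),$$
$$F_1=\tfrac12+(1-2m)(x_1-\tfrac12)+m^2\sin(2\pi x_1/m)\,A(x,u),\qquad F_j=\tfrac12\quad(j>1).$$
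The map $F$ is smooth. Since $Jm\le1$, its first two derivatives are bounded in terms of $n$ alone. If $I_i$ is clean, the constant policy at its midpoint has margin $m$ for $M=I$.

**Every valid output lies in a clean layer.** Let $g$ be Krasovskii with gain at most $L+1$. Only the first row of $G_g$ is nonzero, so its $(1,1)$ entry is an eigenvalue and is less than $1$.

It follows that $A(x,g(x))$ cannot equal $1$ along a segment of length $m$ parallel to the first axis. On such a segment, that entry would reach $1-2m+2\pi m>1$.

If $Jg(x)$ were an integer, then $Jg$ would stay within $1/10$ of it along such a segment through $x$, forcing $A=1$. So $g(X)$ lies in a single layer. That layer is clean, since otherwise $A=1$ along a segment through its site.

**Change of measure.** Consider a learner limited to $T$ queries. Draw $z_1,\dots,z_J$ independently and uniformly. Let $\mathbb P_0$ be the law of the experiment when all layers are marked, and $\mathbb P_i$ the law when only $I_i$ is clean.

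Put $T_0=\lfloor P/(9m^4)\rfloor$. Let $E_i$ be the event that the learner makes at least $T_0$ queries with input in $I_i$, or returns $g$ with $g(0)\in I_i$. Correctness gives $\mathbb P_i(E_i)\ge2/3$.

Stop the experiment at the $T_0$-th query in $I_i$. The stopped experiment determines $E_i$. Marking $I_i$ with a site $z$ changes $F$ by at most $m^2$, and only for inputs in $I_i$ and states in the cube around $z$. Each such query contributes at most $m^4/2$ to the Kullback–Leibler divergence, computed under $\mathbb P_i$. The cubes are disjoint, so the divergence averaged over $z$ is at most $T_0m^4/(2P)$.

The inequalities of Pinsker and Jensen give
$$|\mathbb P_i(E_i)-\mathbb P_0(E_i)|\le\sqrt{T_0m^4/(4P)}\le\tfrac16 .$$
Thus $\mathbb P_0(E_i)\ge1/2$ for every $i$. At most $T/T_0+1$ of these events occur in one run. Therefore $T\ge T_0(J/2-1)=\Omega(m^{-(n+5)})$. $\square$

## Appendix B: Proofs for Hardness

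All cutoffs below are smooth and $[0,1]$-valued. They are built in the standard way from $e^{-1/t}$, so they and their derivatives are efficiently computable.

### B.1 Encoding a Labeling Problem

Call $z\in\mathbb Z^2$ even or odd according to the parity of $z_1+z_2$. A *labeling problem* consists of a set $Z\subset\mathbb Z^2$, labels $\{0,\dots,q-1\}$ with $q\ge3$, and a set $R_e$ of allowed label pairs for each grid edge $e$ in $Z$. The label of the even endpoint is listed first. A *solution* labels $Z$ so that every edge carries an allowed pair.

Let $S_z$ be the cross formed by the horizontal and vertical unit segments centered at $z$. The crosses of adjacent points meet at the midpoint $\mu_e$ of their edge. Distinct crosses of equal parity are at least $1/2$ apart. We store even labels in the first input and odd labels in the second.

**Lemma 1.** *Each labeling problem has a smooth penalty $c:\mathbb R^2\times\mathbb R^2\to[0,1]$, which is $1$-periodic in each input and has the following properties.*

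1. *If there is a solution, then $c(y,g(y))\equiv0$ for a smooth $g:\mathbb R^2\to[0,1]^2$ whose gain is at most an absolute constant $L_0$.*
2. *If $g$ is continuous and $c(y,g(y))<1$ on every cross, then there is a solution. It is obtained by rounding $qg_1(z)$ at even $z$, and $qg_2(z)$ at odd $z$, to the nearest integer modulo $q$. There are no ties.*
3. *$c(y,\cdot)\equiv0$ if both coordinates of $y$ are more than $1/10$ from $\mathbb Z$.*

*Proof.* Put $\iota(z)=1$ for even $z$ and $\iota(z)=2$ for odd $z$. Choose the following cutoffs:

- $\omega$ equals $1$ on $S_0$ and is supported within $1/10$ of it.
- $\tilde\omega$ equals $1$ within $1/10$ of $S_0$ and is supported within $1/5$ of it.
- $\chi(0)=1$, and $\chi$ is supported within $1/10$ of $0$.
- $b_i$ is $1$-periodic, equals $1$ within $1/(2q)$ of $i/q+\mathbb Z$, and vanishes at distance at least $1/q$ from that set.
- $\theta(0)=0$, and $\theta=1$ on $[1,\infty)$.

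Define
$$c(y,u)=\theta\Big(\sum_{z\in Z}\omega(y-z)\sin^2(\pi qu_{\iota(z)})+\sum_e\sum_{(i,j)\notin R_e}\chi(y-\mu_e)\,b_i(u_1)\,b_j(u_2)\Big).$$
Property 3 follows from the supports.

Given a solution $t$, put $g_k(y)=\sum_{\iota(z)=k}\tilde\omega(y-z)\,t(z)/q$. The terms of each sum have disjoint supports, which bounds the gain. Within $1/10$ of $S_z$ we have $g_{\iota(z)}=t(z)/q$. So every term in the argument of $\theta$ vanishes, which proves property 1.

Under the hypothesis of property 2, $qg_{\iota(z)}$ avoids $\mathbb Z+\frac12$ on the connected set $S_z$. Its nearest integer is therefore constant there. Let $t(z)$ be that integer modulo $q$. At the midpoint of an edge from even $z$ to odd $z'$, we have $b_{t(z)}(g_1)\,b_{t(z')}(g_2)=1$. Since $c<1$ there, the pair is allowed. $\square$

### B.2 Proof of Theorem 3

**Part 1.** We reduce from graph 3-coloring. Let the vertices be $1,\dots,N$, adding an isolated vertex if needed to make $N$ even. Take $Z=\{1,\dots,N\}^2$, and let the $q=9$ labels be ordered pairs of colors. Impose these rules:

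- The labels of $(i,j)$ and $(i,j+1)$ have the same first color.
- The labels of $(i,j)$ and $(i+1,j)$ have the same second color.
- The two colors at $(i,j)$ agree if $i=j$, and differ if $ij$ is an edge of the graph.

The last rule is incorporated into the incident grid edges. Solutions correspond exactly to proper colorings.

With $o=(\frac12,\frac12)$, define
$$F(x,u)=o+c((N+1)x,u)\,(x-o).$$
Its first two derivatives are $O(N^2)$.

If the graph is colorable, Lemma 1 gives a policy of gain at most $(N+1)L_0$ with $f_g\equiv o$. Otherwise, every continuous feedback has a point $x\in X$ on a rescaled cross where $c=1$. Both $x$ and $o$ are equilibria. They are distinct, because $(N+1)o$ has no integer coordinate and so lies on no cross.

**Part 2.** We reduce from 3-SAT, and work on $[-1,1]^2$ after an affine change of coordinates. Suppose there are $J$ clauses. Number the $3J$ occurrences of literals so that those of each variable are consecutive. Let $s^+$ be the occurrence that follows $s$ cyclically within its clause. Put
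$$\Delta=\tfrac1{3J},\qquad a_s=-\tfrac12+s\Delta,\qquad p_s=(a_s,\tfrac12),\qquad A_s=\{a_s\}\times[\tfrac12,1].$$
Let $R_i$ be the convex hull of the segments $A_s$ belonging to variable $i$. These rectangles are at least $\Delta$ apart.

Choose cutoffs $\chi_s$ and $\omega_i$ that equal $1$ on $A_s$ and $R_i$ respectively, and are supported within $\Delta/5$ of them. Read an input $u>3/4$ as true and $u<1/4$ as false. Let the cutoff $b_s(u)$ equal $1$ on the range that falsifies literal $s$, and $0$ on the other range. Let $d$ be a cutoff with $d=1$ on $[\frac14,\frac34]$ and $d(0)=d(1)=0$. Define
$$F(x,u)=\sum_sb_s(u)\,\chi_s(x)\,p_{s^+}+d(u)\sum_i\omega_i(x)\,(0,2).$$
Its first two derivatives are polynomially bounded in $J$.

*Unsatisfiable case.* Let $g$ be continuous and keep the square invariant. On $R_i$ it must avoid $[\frac14,\frac34]$, since otherwise the next state has second coordinate at least $2$. By connectedness, $g$ assigns a truth value to each variable. Some clause is false under this assignment.

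For $s$ in that clause and $x\in A_s$, we have $f_g(x)=p_{s^+}+(0,t)$ with $t\ge0$. By invariance, $f_g(x)\in A_{s^+}$. The trajectory cycles through three disjoint segments and does not converge.

*Satisfiable case.* Choose a smooth $g$ of gain $O(J)$ that equals the satisfying value, $0$ or $1$, within $\Delta/5$ of each $R_i$. Then
$$f_g(x)=\sum_{s\text{ false}}\chi_s(x)\,p_{s^+}\in[-\tfrac12,\tfrac12]^2 .$$

The segment $[0,p_s]$ meets the support of $\chi_{s'}$ only if $s'=s$. Indeed, if $\lambda p_s$ lies in that support, its second coordinate gives $1-\lambda\le2\Delta/5$. Its first coordinate then gives $|a_s-a_{s'}|\le2\Delta/5$.

A trajectory therefore follows the literals of one clause. It is sent to the equilibrium $0$ as soon as it reaches a true literal or leaves the supports. Hence the third iterate $f_g^3$ vanishes identically. Put
$$M(x)=\sum_{t=0}^24^t\,Df_g^t(x)^\top Df_g^t(x).$$
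Then $I\preceq M\preceq\mathrm{poly}(J)\,I$, and the chain rule gives
$$G_g^\top M(f_g(x))\,G_g=\tfrac14\big(M(x)-I\big).\qquad\square$$

### B.3 Proof of Theorem 4

A Wang tile set defines a labeling problem on $\mathbb Z^2$, after duplicating tiles if needed to make $q\ge3$. Its penalty $c$ is $2$-periodic in each coordinate of $y$.

Each map we approximate below is smooth, has rational periods, and has computable derivatives. Truncating its Fourier series and rounding the coefficients therefore produces, effectively, a Fourier model at any prescribed $C^1$ distance.

**The planar model.** Put
$$F^{(2)}(x,u)=2C\,\hat c(x,u)\,(1,1)^\top,$$
where $\hat c$ is a Fourier approximation of $c$ with $|\hat c-c|\le1/4$ and $\|D\hat c-Dc\|\le\eta/(3C(1+L_0))$.

If a tiling exists, the policy from Lemma 1 has $c(x,g(x))\equiv0$. Hence $\|G_g\|\le\eta$.

Now let $g$ be any $C^1$ feedback with $c(x,g(x))=1$ at some $x$. By Lemma 1, this always happens if there is no tiling. The values $t\in[0,1]$ for which $x+t(1,1)$ has a coordinate within $1/10$ of $\mathbb Z$ have measure at most $2/5$. So $c$ vanishes somewhere on this segment.

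The function $\phi(x')=\hat c(x',g(x'))$ thus changes by at least $1/2$ along the segment, and $|(1,1)\cdot\nabla\phi|\ge1/2$ at some point. There $G_g=2C\,(1,1)^\top\nabla\phi^\top$ has the eigenvalue $2C\,(1,1)\cdot\nabla\phi$, of modulus at least $C$. This proves parts 1 and 2 for $F^{(2)}$, and undecidability follows from [17].

For the tile set of [18], a Krasovskii policy exists. By the previous paragraph, every Krasovskii policy has $c(x,g(x))<1$ everywhere. If its values at integer points were computable, the tie-free rounding in Lemma 1 would compute a tiling. So no Krasovskii policy is computable.

**A curvature obstruction.** For $F^{(4)}$, the penalty must switch on an obstruction that cannot be seen at any single point. Let $\nu_0:\mathbb R^2\to S^2$ be the normalization of the nonvanishing field
$$(\sin2\pi y_1,\ \sin2\pi y_2,\ 1+\cos2\pi y_1+\cos2\pi y_2),$$
a standard example from [20]. The south pole has exactly one preimage in each period cell, and it is regular. So $\nu_0$ has degree $\pm1$, and $\nu_0\cdot(\partial_1\nu_0\times\partial_2\nu_0)$ integrates to $\pm4\pi$ over a period cell. Parallel transport along rays from the origin gives a smooth, computable orthonormal frame of $\nu_0^\perp$ on $\mathbb R^2$.

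Choose a rational $\lambda>0$ with $\lambda\sup\|D\nu_0\|\le\eta/4$. Then choose an integer $J$ with $\pi\lambda J>4(C+1)$. Let $\sigma:\mathbb R\to\mathbb R$ be smooth with an integer period, with $|\sigma'|\le1$ and $\sigma(t)=t$ on $[0,J]$.

Compose $\nu_0$ and its frame with $y\mapsto(\sigma(\lambda y_1),\sigma(\lambda y_2))$. This gives a periodic orthonormal frame $(e_1,e_2,\nu)$ with $\|D\nu\|\le\eta/4$. On the square $\Omega=[0,J/\lambda]^2$ we have $\nu(y)=\nu_0(\lambda y)$.

We claim that every $C^1$ unit field $V\perp\nu$ on $\Omega$ satisfies
$$\sup_\Omega\|DV\|\ge\pi\lambda J>4(C+1).\tag{7}$$
Put $W=\nu\times V$. Expanding the derivatives in the frame $(V,W,\nu)$ gives
$$\partial_1W\cdot\partial_2V-\partial_2W\cdot\partial_1V=-\nu\cdot(\partial_1\nu\times\partial_2\nu).$$
By Green's formula, which extends to $C^1$ fields by approximation,
$$4\pi J^2=\Big|\oint_{\partial\Omega}W\cdot dV\Big|\le\frac{4J}\lambda\sup_\Omega\|DV\|.$$
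This proves (7). The same bound holds on every translate of $\Omega$ by a period.

Next, define
$$\Phi(y,w)=\cos(2\pi w)\,e_1(y)+\sin(2\pi w)\,e_2(y),\qquad k_i(y)=-\frac{e_2\cdot\partial_ie_1}{2\pi}.$$
The term $k_i\Phi_w$ cancels the component of $\partial_i\Phi$ in $\nu^\perp$. What remains is $-(\Phi\cdot\partial_i\nu)\,\nu$, so
$$\|\Phi_y+\Phi_wk^\top\|\le\eta/4.\tag{8}$$

**The four-dimensional model.** Write $y=(x_1,x_2)$. Choose, in this order:

- a rational $\alpha>0$ with $\alpha\sup\|Dc\|\le\eta/8$;
- a rational $0<\rho\le\alpha$ so small that every disk of radius $\alpha/(4C\rho)$ contains a translate of $\Omega$ by a period;
- a positive integer $N$ with $\rho N\ge\sup|k|$.

Define
$$F^0(x,u)=\big(\alpha\,c(y,u),\ \ \rho\,c(y,u)\,\Phi(y/\rho,\,Nu_1)\big)\in\mathbb R\times\mathbb R^3 .$$
Let $F^{(4)}$ be a Fourier model with $|F^{(4)}-F^0|\le\rho/8$ and $\|DF^{(4)}-DF^0\|\le\eta/(8(1+L_0))$.

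*Part 1.* The policy from Lemma 1, viewed as a function of $y$, makes the closed loop of $F^0$ vanish. Hence $\|G_g\|\le\eta$ for $F^{(4)}$.

*Part 3.* Let $K(x)$ have first row $(k(y/\rho)^\top,0,0)/(\rho N)$ and second row zero, so that $\|K\|\le1$. In $F^0_x+F^0_uK$, the terms that differentiate $c$ have total norm at most $2(\alpha+\rho)\sup\|Dc\|\le\eta/2$. The remaining term is $c\,(\Phi_y+\Phi_wk^\top)$, which has norm at most $\eta/4$ by (8). Passing to $F^{(4)}$ adds at most $\eta/4$.

*Part 2.* Suppose there is no tiling, but $\|G_g\|\le C$ everywhere. Restrict $g$ and the closed loop to the plane $x_3=x_4=0$, and write $f_g=(f_1,f_2)\in\mathbb R\times\mathbb R^3$. By Lemma 1, $c(y_0,g(y_0))=1$ for some $y_0$.

The function $f_1$ is $C$-Lipschitz and lies within $\rho/8$ of $\alpha\,c(y,g(y))$. For $|y-y_0|\le\alpha/(4C)$ it follows that
$$\alpha\,c(y,g(y))\ge\alpha-\rho/4-\alpha/4\ge\alpha/2 .$$

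On the disk $|z-y_0/\rho|\le\alpha/(4C\rho)$, define
$$v(z)=\big(I-\nu(z)\nu(z)^\top\big)\,f_2(\rho z)/\rho .$$
The vector $f_2(\rho z)/\rho$ lies within $1/8$ of $c\,\Phi$, where $c\ge1/2$ and $\Phi$ is a unit vector orthogonal to $\nu(z)$. Hence $|v|\ge1/4$.

The map $z\mapsto f_2(\rho z)/\rho$ is $C$-Lipschitz and bounded by $2$. The derivative of the projection has norm at most $2\|D\nu\|\le1/2$. Hence $\|Dv\|\le C+1$.

Therefore $V=v/|v|$ is a $C^1$ unit field orthogonal to $\nu$, with $\|DV\|\le4(C+1)$, on a disk that contains a translate of $\Omega$ by a period. This contradicts (7). $\square$
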